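# A lower bound with vanishing gap for assemble-to-order systems with divisible quantities and long lead times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the stochastic program (SP) lower bound of Reiman and Wang for assemble-to-order systems with compound Poisson demand and deterministic lead times. The new bound is never smaller than the SP bound. When order sizes have finite second moments, quantities are divisible, and the lead times grow in fixed proportions, we prove that the optimal cost minus the SP bound converges to a finite constant. We identify this constant through a control problem with constant-rate supply. In the same regime, the new bound and a policy with smoothed orders come within any prescribed additive error of each other. We characterize when the constant is zero and evaluate it in two examples.

*Keywords:* Assemble-to-order (ATO); Inventory; Stochastic program; Lower bound; Order smoothing

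## 1. Introduction

An assemble-to-order (ATO) system stocks components and builds products from them on demand. Components arrive a lead time after they are ordered, and unserved demand is backlogged. The manager decides what to order and which demands to serve, with the aim of minimizing the long-run average holding and backlog cost. Optimal policies are known only in special cases, such as the single-product system of Rosling [9]. Policies are therefore judged against lower bounds.

Doğru et al. [3] obtained such a bound from a two-stage stochastic program (SP) for systems with a common lead time. Reiman and Wang [7] extended it to general deterministic lead times. They showed that their bound, $\underline C$, equals the optimal cost $C^*$ in two special cases. Let $L$ be the scale of the lead times, so that costs are of order $\sqrt L$. Reiman and Wang [8] proved that $C^*-\underline C=o(\sqrt L)$ for a common lead time. Reiman, Wan and Wang [6] proved the same for general lead times, assuming six moments. In another direction, DeValve and Myles [2] compare two SPs to obtain a constant-factor guarantee for inventory networks under a cost condition.

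These results control relative errors. They do not determine how much the SP loses by allowing past decisions to be reversed. We determine this loss, up to an error that tends to zero, and give a bound that recovers it.

Our bound $\underline C_\tau$ makes service irreversible on a window of length $\tau$. It satisfies $\underline C\le\underline C_\tau\le C^*$ under the first-moment assumption of [7]. Suppose in addition that order sizes have finite second moments, quantities are divisible, and lead times grow in fixed proportions. For every bill of materials and all positive costs, we prove that
$$C^*=\underline C+\kappa^*+o(1),$$
where $\kappa^*$ is defined in (7) below. A fixed, sufficiently long window captures all but an arbitrarily small part of $\kappa^*$. No uniqueness or nondegeneracy of SP solutions is assumed. The constant is already positive with one component and two products of unequal backlog costs, so $\underline C$ itself does not have a vanishing gap. Our lower bounds also apply to integer-valued policies, but the matching policy uses divisibility. We claim neither a rate of convergence nor computational efficiency.

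We build on several earlier ideas. Xin and Goldberg [12,13] use Jensen's inequality to replace a random pipeline by a constant flow in lost-sales and dual-sourcing models. Allocation by backlog targets comes from [8], and the use of Lipschitz SP solutions from [6]. Our exchange lemma is a continuous relative of the scenario-independent proximity bounds in [1].

Section 2 describes the model. Section 3 defines the bound, states the limit theorem and proves its lower half. Section 4 constructs the matching policy and treats the examples.

## 2. The assemble-to-order model

There are $m$ products and $n$ components. The bill of materials is a nonnegative $n\times m$ matrix $A=(a_{ji})$ with rows $A_j$ and no zero row or column. The distinct lead times are $0<L_1<\dots<L_K$, and $L_0=0$. Component $j$ has lead time $L_{k_j}$. An apostrophe denotes transpose, $|\cdot|$ is the $\ell_1$ norm, and $f(s,t]=f(t)-f(s)$.

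Cumulative demand $D$ is a compound Poisson process with nonnegative order sizes and finite mean rate $\mu>0$. We extend it to negative times, with $D(0)=0$. Put $W(t)=D(t)-\mu t$ and
$$W^k(t)=W(t-L_k,t-L_{k-1}],\qquad \mathbf W(t)=(W^1(t),\dots,W^K(t)),\qquad \bar W(t)=\sum_kW^k(t).$$
Information is described by a filtration $(\mathcal F_t)$. Demand increments up to $t$ are $\mathcal F_t$-measurable, and later increments are independent of $\mathcal F_t$.

A policy $\pi$ specifies cumulative service $Z$ and cumulative deliveries $S$, the latter including initial stock. Both are nondecreasing, right-continuous and real-valued. We require $Z(t)$ to be $\mathcal F_t$-measurable and $S_j(t)$ to be $\mathcal F_{t-L_{k_j}}$-measurable. Backlog and inventory must satisfy
$$B(t)=B(0-)+D(t)-Z(t)\ge0,\qquad I(t)=S(t)-AZ(t)\ge0,$$
where $B(0-)$ is $\mathcal F_0$-measurable.

Let $b>0$ and $h>0$ be the backlog and holding cost vectors. Write $X=(B,I)$, $p=(b,h)$ and $c=b+A'h$. The cost of $\pi$ is
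$$C^\pi=\limsup_{T\to\infty}\frac1T\int_{L_K}^T\mathbf E[p\cdot X(t)]\,dt,$$
and $C^*$ is its infimum over policies that start from an empty system.

All asymptotic statements are made under the following assumption.

**Assumption A.** The vector $D(1)$ has a finite covariance matrix $\Sigma$, possibly singular. The lead times are $L_k=\ell_kL$, with $0<\ell_1<\dots<\ell_K$ fixed, $\ell_0=0$, and $L\to\infty$.

The letter $\Lambda$ denotes a constant that may change between lines and depends only on $A,b,h,\mu,\Sigma$ and the $\ell_k$.

## 3. Stochastic programs and lower bounds

Write $\mathbf W=\mathbf W(0)$ and $\mathcal H_k=\sigma(W^{k+1},\dots,W^K)$ for $0\le k\le K$. By [6, Theorem 2 and (20)], after centering the demand, the bound in [7, Theorem 1] is
$$\underline C=\min\{\mathbf E[p\cdot X]:\ X=(B,I)\ge0,\ AB-I=A\bar W-y\}. \tag{1}$$
Here $X$ is $\mathcal H_0$-measurable, and $y_j$ is integrable and $\mathcal H_{k_j}$-measurable. The objective also equals $\mathbf E[h\cdot y+c\cdot B]$.

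Let $V=\{v\ge0:A'v\le c\}$, a polytope of component prices. The *reduced costs* of $v\in V$ are $r(v)=(c-A'v,\,v)\ge0$. Then $p=r(h)$ and
$$p\cdot X=r(v)\cdot X+(v-h)\cdot(AB-I). \tag{2}$$
By linear programming duality, $\varphi(q):=\min\{c\cdot B:B\ge0,\ AB\ge q\}=\max_{v\in V}v\cdot q$.

A *price system* is a $V$-valued, $\mathcal H_0$-measurable $v$ with $\mathbf E[v_j|\mathcal H_{k_j}]=h_j$ for all $j$. The $V$-valued random vectors form a weak\* compact convex set. For continuous concave $\psi$ on $V$, the minimax theorem [11] therefore gives
$$\underline C[\psi]:=\inf_y\mathbf E\Big[h\cdot y+\max_{v\in V}\{v\cdot(A\bar W-y)+\psi(v)\}\Big]=\max_v\mathbf E[v\cdot A\bar W+\psi(v)], \tag{3}$$
where the last maximum is over price systems. We have $\underline C[0]=\underline C$, and we call the maximizers for $\psi=0$ *optimal*.

Fix $0<\tau\le L_1$ and $\eta>0$. Consider right-continuous adapted processes $X=(B,I)\ge0$ on $[0,\tau]$, on any filtered space as in Section 2, such that:

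- **(W1)** $I_j(t)-A_jB(t)+A_j\bar W(t)$ is $\mathcal F_{t-L_{k_j}}$-measurable for all $j$ and $t$;
- **(W2)** $Z(t):=B(0)+D(t)-B(t)$ is nondecreasing;
- **(W3)** the laws of $(B(0),\mathbf W(0))$ and $(B(\tau),\mathbf W(\tau))$ are within $\eta$ in total variation.

Define
$$\underline C_\tau=\sup_{\eta>0}\ \inf_{X\text{ satisfying (W1)–(W3)}}\ \frac1\tau\int_0^\tau\mathbf E[p\cdot X(t)]\,dt .$$

**Theorem 1.** *For every feasible policy $\pi$ and every $0<\tau\le L_1$, we have $C^\pi\ge\underline C_\tau\ge\underline C$.*

**Proof.** Observe $\pi$ on $[L_K+i\tau,L_K+(i+1)\tau]$, where $i$ is uniform on $\{0,\dots,J-1\}$ and independent of the system. After a time shift, (W1)–(W3) hold with $\eta=1/J$. Letting $J\to\infty$ gives the first inequality.

For the second, let $X\ge0$ satisfy (W1), and take $t$ with $X(t)$ integrable. Evaluate an optimal price system $v$ at $\mathbf W(t)$. Then $\mathbf E[v_j|\mathcal F_{t-L_{k_j}}]=h_j$. Thus (2) and (W1) give $\mathbf E[p\cdot X(t)]=\underline C+\mathbf E[r(v)\cdot X(t)]\ge\underline C$. □

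To identify the improvement, consider a system in which components arrive at the constant rate $A\mu$. A *service rule* is a nondecreasing right-continuous process $z$, with $z(0)=0$, adapted to the demand after time $0$. Put $\hat z(t)=z(t)-\mu t$, and define the matrix $G$ by $Gu=(u,Au)$. Under $z$, the state changes by
$$\Delta_z(t)=(W(t),0)-G\hat z(t),\qquad\text{so that}\qquad r(v)\cdot\Delta_z=(c-A'v)\cdot W-c\cdot\hat z. \tag{4}$$
The states that can be maintained in expectation for a time $T$ form the set
$$\mathcal M_T=\{x\in\mathbb R^{m+n}:\text{ some rule has }\mathbf E\hat z(t)=0\text{ and }x+\Delta_z(t)\ge0\text{ for all }t\le T\}. \tag{5}$$
This set contains $(\mu T,0)$ and decreases with $T$. For $r\ge0$ let
$$\kappa_T(r)=\inf_{x\in\mathcal M_T}r\cdot x,\qquad \kappa(r)=\lim_{T\to\infty}\kappa_T(r)\in[0,\infty]. \tag{6}$$
The function $\kappa$ is nondecreasing and positively homogeneous, and hence lower semicontinuous on the orthant.

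The *Gaussian SP* is (1) with $\mathbf W$ replaced by $\xi=(\xi^1,\dots,\xi^K)$, where the $\xi^k\sim N(0,(\ell_k-\ell_{k-1})\Sigma)$ are independent. Write $\bar\xi=\sum_k\xi^k$. Let $\mathcal V^*$ be the convex set of its optimal price systems, and define
$$\kappa^*=\sup_{v\in\mathcal V^*}\mathbf E[\kappa(r(v))]. \tag{7}$$

**Theorem 2.** *In the divisible model of Section 2, under Assumption A, $\kappa^*$ is finite and*
$$\lim_{L\to\infty}(C^*-\underline C)=\lim_{\tau\to\infty}\liminf_{L\to\infty}(\underline C_\tau-\underline C)=\kappa^*.$$
*In particular, for every $\varepsilon>0$ there is a fixed $\tau$ such that $0\le C^*-\underline C_\tau\le\varepsilon$ for all large $L$.*

**Remark.** The SP sets every variable with a positive reduced cost to zero. A real policy may be unable to do so, because it cannot recall a component once it is used. Prices change on the time scale $L$, whereas this friction acts on the time scale $1$. Formula (7) computes the friction at frozen prices and then averages over the prices.

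Theorem 2 follows from Theorem 1 and Propositions 6 and 10 below. We begin with stability properties of the SP. Given $\mathcal H_K\subseteq\dots\subseteq\mathcal H_0$, call $x=(x^K,\dots,x^0)$ *adapted* if each block $x^k$ is $\mathcal H_k$-measurable.

**Lemma 3** (Exchange Lemma). *For each matrix $Q$ and block partition there is a constant $\Lambda_Q$, independent of the probability space, with the following property. Let $x,\tilde x$ be adapted, with $Qx\le f$ and $Q\tilde x\le\tilde f$. Suppose $f,\tilde f$ are $\mathcal H_0$-measurable and $|f-\tilde f|\le\beta$ for a constant $\beta$. Then some adapted $d$ satisfies*
$$|d|\le\Lambda_Q\beta,\qquad Q(x+d)\le\tilde f,\qquad Q(\tilde x-d)\le f .$$

**Proof.** The last two requirements form a system $\hat Qd\le\hat f$, with $\hat f\ge-\beta\mathbf 1$, which has the adapted solution $\bar d=\tilde x-x$. We show by induction on the number of blocks that every such system has an adapted solution of norm $O(\beta)$. With no blocks there is nothing to prove.

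Write $\hat Qd=Q_0d^0+Q_1d^{>0}$. Fourier–Motzkin elimination gives a fixed matrix $\Pi\ge0$ such that $Q_0d^0\le g$ is solvable exactly when $\Pi g\ge0$. The vector
$$f_1=\max(\Pi Q_1\bar d^{>0},\,-\beta\Pi\mathbf 1)$$
is $\mathcal H_1$-measurable and at most $\Pi\hat f$. By induction, $\Pi Q_1d^{>0}\le f_1$ has an adapted solution of norm $O(\beta)$. For that solution, the system $Q_0d^0\le\hat f-Q_1d^{>0}$ is solvable, and $d^0=0$ violates it by $O(\beta)$.

Hoffman's theorem [4] bounds the distance to a nonempty polyhedron by the constraint violation times a constant depending only on the matrix. Hence the solution $d^0$ of least Euclidean norm, which is measurable, has norm $O(\beta)$. □

Call a set $N$ of state coordinates *regular* if there is a matrix $H$ with
$$((w,0)-GHw)_N=0\qquad\text{for all }w\in\operatorname{range}\Sigma. \tag{8}$$
Let $N(v)$ be the support of $r(v)$.

**Lemma 4.**

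*(a) For any independent, centered, integrable $W^k$, problem (1) has an optimal solution $X^*(\mathbf W)$ whose Lipschitz constant depends only on $A$.*

*Under Assumption A, the following also hold.*

*(b) If $v\in\mathcal V^*$, then almost surely $N(v)$ is regular and $v$ lies in a face of $V$ on which the map $\Sigma A'$ is constant.*

*(c) For continuous concave $\psi$, $\limsup_L(\underline C[\psi]-\underline C)\le\sup_{v\in\mathcal V^*}\mathbf E\psi(v)$.*

*(d) For each $v\in\mathcal V^*$ and each sequence $L\to\infty$, there are optimal price systems $v_L$ of (1) such that $(\mathbf W/\sqrt L,v_L)$ converges in distribution to $(\xi,v)$.*

**Proof.** (a) Work backward from the last stage, using the variables $(y,B)$. At each stage the remaining problem is parametrized by the earlier decisions and the observed demand. Suppose the later stages have Lipschitz optimal decision rules. The optimal cost, as a function of the current decision, is convex and is coercive because $p>0$. The optimal current decisions thus form a nonempty compact convex set, and each extends to an optimal solution.

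Changing the parameter shifts the right-hand sides by a constant vector. Apply Lemma 3 to optimal solutions $x,\tilde x$ for two parameter values. The solutions $x+d$ and $\tilde x-d$ have the same total cost as $x$ and $\tilde x$, so both are optimal. The set of optimal current decisions is therefore Lipschitz in Hausdorff distance. Select its Steiner point, which belongs to the set and is Lipschitz in that distance [10].

(b) Let $y$ be optimal in the Gaussian SP and put $q=A\bar\xi-y$. Any price system $\tilde v$ falls short of the optimal dual value by
$$\mathbf E[\varphi(q)-\tilde v\cdot q]. \tag{9}$$
Hence $v$ lies in the face $F$ of $V$ that maximizes the inner product with $q$.

The vector $\xi^1$ is independent of $y$ and the other $\xi^k$, and has a density on $\operatorname{range}\Sigma$. Almost surely, then, the piecewise affine function $w\mapsto\varphi(q+Aw)$ on this subspace is affine near $0$. For each $u\in F$, the minorant $u\cdot(q+Aw)$ touches it at $0$ and so coincides with it near $0$. Thus $\Sigma A'u$ has the same value, say $\rho$, for all $u\in F$.

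Moreover, $v$ remains dual optimal at $q+Aw$ for small $w$. By complementary slackness, optimal states at $q$ and at $q+Aw$ both vanish on $N(v)$. Their difference has the form $(w,0)-Gz$. Applying this to a basis of $\operatorname{range}\Sigma$ gives (8).

For (c) and (d), fix a sequence $L\to\infty$. Apply the central limit theorem and Skorokhod's representation on independent spaces $\Omega^k$, so that $W^k/\sqrt L\to\xi^k$ in mean. Enlarge $\mathcal H_k$ to the $\sigma$-field of $\Omega^{k+1}\times\dots\times\Omega^K$. Price systems remain price systems. Conversely, conditioning an enlarged price system on $\mathbf W$, or on $\xi$, gives an ordinary one with the same dual value and no smaller $\mathbf E\psi$. By (3), $\underline C/\sqrt L$ converges to the Gaussian optimal value.

(c) Let $v_L$ attain (3). Then
$$\underline C[\psi]-\underline C\le\mathbf E\psi(v_L),\qquad \mathbf E[v_L\cdot A\bar W]\ge\underline C-2\max|\psi|.$$
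So every weak limit point of $v_L$, conditioned on $\xi$, belongs to $\mathcal V^*$. The claim follows from weak upper semicontinuity of $\mathbf E\psi$.

(d) Take any optimal price systems $v_L^0$ and put $\rho_L=\Sigma A'v_L^0$. Their shortfall (9) tends to zero. Hence their distance from $F$ tends to zero in probability, and $\mathbf E|\rho_L-\rho|\to0$.

Let $\mathcal S_L$ be the set of enlarged price systems $\tilde v$ with $\Sigma A'\tilde v=\rho_L$. All of them are optimal, since $\bar W\in\operatorname{range}\Sigma$. For a random vector $g$ with entries in $[-1,1]$, minimax and linear programming duality give
$$\max_{\tilde v\in\mathcal S_L}\mathbf E[g\cdot\tilde v]=\inf\{\mathbf E[h\cdot u+\rho_L\cdot z+c\cdot\beta]:\ \beta\ge0,\ u+A\Sigma z+A\beta\ge g\},$$
where the variables are bounded and $u_j$ is $\mathcal H_{k_j}$-measurable.

Apply Lemma 3 to a feasible triple and to the zero solution of the system with $g=0$. The triple splits into a feasible triple of norm at most $\Lambda$ and a solution for $g=0$. The latter has nonnegative cost by weak duality. We may therefore restrict the infimum to triples of norm at most $\Lambda$. For these, $\mathbf E[g\cdot v]\le\mathbf E[h\cdot u+\rho\cdot z+c\cdot\beta]$, so
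$$\mathbf E[g\cdot v]-\max_{\tilde v\in\mathcal S_L}\mathbf E[g\cdot\tilde v]\le\Lambda\,\mathbf E|\rho_L-\rho| .$$
Taking the supremum over $g$ and using minimax again yields $\tilde v_L\in\mathcal S_L$ with $\mathbf E|\tilde v_L-v|\to0$. Set $v_L=\mathbf E[\tilde v_L|\mathbf W]$. This also converges to $v$ in mean, because $v$ can be approximated in mean by bounded continuous functions of $\xi$. □

We use the following *projection* twice. Let $Z$ be nondecreasing and adapted, and let $a$ be an independent random time. Condition $Z(a,a+t]$ on the demand path $D(a,a+\cdot\,]$. By independence of increments, the result depends only on that path up to $t$. Its right-continuous version is thus a service rule. Quantities known at time $a$ project to their means.

**Lemma 5.** *Let $0<T<\tau$ and $0<\lambda\le1$. Let $X\ge0$ be adapted on $[0,\tau]$ and satisfy (W2). Suppose that $I(t)+AZ(t)$ is $\mathcal F_0$-measurable for each $t$, that $\lambda\mathbf EZ(\tau)\le(\tau-T)\mu$, and that*
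$$\bar x=\frac1{\tau-T}\int_0^\tau\mathbf EX(t)\,dt$$
*is finite. Then $\bar x+(1-\lambda)(\mu T,0)\in\mathcal M_T$.*

**Proof.** Take $a$ uniform on $[0,\tau-T]$. For $t\le T$, let $\bar z(t)$ and $\bar X(t)$ be the projections of $Z(a,a+t]$ and $X(a+t)$. Then $\bar X\ge0$ and $\mathbf E\bar X\le\bar x$. By Fubini's theorem,
$$\mathbf E\bar z(s,t]\le(t-s)\,\mathbf EZ(\tau)/(\tau-T).$$
So $z(t)=\mu t+\lambda(\bar z(t)-\mathbf E\bar z(t))$ is a service rule with $\mathbf E\hat z=0$. Since deliveries project to a deterministic function,
$$\Delta_z=\lambda(\bar X-\mathbf E\bar X)+(1-\lambda)(W,0)\ge-\bar x-(1-\lambda)(\mu T,0).\qquad\square$$

**Proposition 6.** *Under Assumption A, $\liminf_{\tau\to\infty}\liminf_{L\to\infty}(\underline C_\tau-\underline C)\ge\kappa^*$.*

**Proof.** Fix $v\in\mathcal V^*$. Let $\hat r(\cdot)$ be $r(\cdot)$ rounded down to a grid whose positive points are not atoms of any coordinate of $r(v)$. It suffices to prove the bound $\mathbf E\kappa_T(\hat r(v))$ for each $T$. We can then let $T\to\infty$, refine the grid, and apply Fatou's lemma.

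For a given $\tau$, we need only consider sequences of $L$ along which $\underline C_\tau\le\underline C+\sqrt L\le\Lambda\sqrt L$. Take $v_L$ from Lemma 4(d). Choose $X$ satisfying (W1)–(W3) with $\eta=1/L$ and cost at most $\underline C_\tau+1/L$.

*Freezing the prices.* Define $\theta$ by $(1-\theta)\min_k(L_k-L_{k-1})=\tau$, and put
$$U^k=W\big(-L_{k-1}-\theta(L_k-L_{k-1}),\,-L_{k-1}\big].$$
This interval lies in $(t-L_k,t-L_{k-1}]$ for every $t\in[0,\tau]$. Add to $U^k$ an independent centered demand over a period of length $(1-\theta)(L_k-L_{k-1})$, and call the sum $\tilde W^k$. Then $\tilde{\mathbf W}$ has the law of $\mathbf W$, and
$$\mathbf E[U^k|\tilde{\mathbf W}]=\theta\tilde W^k,\qquad \mathbf E|\tilde{\mathbf W}-\mathbf W(t)|\le\Lambda\sqrt\tau\quad(0\le t\le\tau). \tag{10}$$
The prices $\tilde v=v_L(\tilde{\mathbf W})$ satisfy $\mathbf E[\tilde v_j|\mathcal F_{t-L_{k_j}}]=h_j$ throughout the window. By (2), (W1) and (10),
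$$\mathbf E[p\cdot X(t)]=\theta\,\underline C+\mathbf E[r(\tilde v)\cdot X(t)]\quad\text{for almost every }t. \tag{11}$$
Here $(1-\theta)\underline C\le\Lambda\tau/\sqrt L\to0$.

*Bounding conditional service rates.* Fix $r$ such that $\mathcal E=\{\hat r(v)=r\}$ has positive probability, and fix a small $\varepsilon>0$. Choose a Lipschitz $g$ with values in $[0,1]$ and $\mathbf E|g(\xi)-1_{\mathcal E}|\le\varepsilon\mathbf P(\mathcal E)$. Put
$$\tilde g=g(\tilde{\mathbf W}/\sqrt L),\qquad \chi=\tilde g\,1\{\hat r(\tilde v)=r,\ |B(0)|\le R\sqrt L\}.$$
Since $B(\tau)\le B(t)+D(\tau)$ for all $t\le\tau$, we have $\mathbf E|B(\tau)|\le\Lambda(\sqrt L+\tau)$. By (W3), we can choose $R$ independently of $\tau$ so that, for large $L$,
$$\mathbf E\chi\ge(1-2\varepsilon)\mathbf P(\mathcal E),\qquad \mathbf E\tilde g\le(1+2\varepsilon)\mathbf P(\mathcal E).$$

Let $\hat B_i=B_i\wedge R\sqrt L$. The vector $D(\tau)+\hat B(0)-\hat B(\tau)$ is nonnegative by (W2), and it dominates $Z(\tau)$ when $\chi>0$. Therefore
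$$\mathbf E[\chi Z(\tau)]\le\mu\tau\,\mathbf E\tilde g+\mathbf E[\tilde g\hat B(0)]-\mathbf E[\tilde g\hat B(\tau)].$$
In the last two terms, replace $\tilde{\mathbf W}$ by $\mathbf W(0)$ and $\mathbf W(\tau)$ respectively. By (10), the error is at most $\Lambda R\operatorname{Lip}(g)\sqrt\tau$. By (W3), the resulting terms cancel up to $\Lambda R/\sqrt L$. Hence, for large $\tau$ and then large $L$,
$$\mathbf E[\chi Z(\tau)]\le(1+3\varepsilon)\mathbf P(\mathcal E)(\tau-T)\mu .$$

*Averaging.* Add the auxiliary demands to $\mathcal F_0$ and reweight the probability by $\chi/\mathbf E\chi$. This does not affect the demand after time $0$. By (W1) and $\tau\le L_1$, the vector $I(t)+AZ(t)$ is $\mathcal F_0$-measurable. Lemma 5, with $\lambda=(1-2\varepsilon)/(1+3\varepsilon)$, gives
$$\frac1\tau\int_0^\tau\mathbf E[\chi\,r\cdot X(t)]\,dt\ge\frac{\tau-T}{\tau}\,\mathbf E\chi\,\big(\kappa_T(r)-(1-\lambda)T|r||\mu|\big).$$
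Sum over the finitely many values of $r$. The weights $\chi$ have disjoint supports, and $r\le r(\tilde v)$ on each. The sum of the left sides is thus at most the time average of the last term in (11). Let $L\to\infty$, then $\tau\to\infty$, then $\varepsilon\to0$. □

## 4. A policy that approaches the lower bound

We first show how to turn a nearly feasible target into a policy. A *plan* is a process $X=(B,I)$ that satisfies (W1) at all times for the demand filtration, and in which $X(t)$ is a fixed integrable function of the demand increments in $(t-t_0,t]$, for some $t_0\ge L_K$. It need not be nonnegative. Its cumulative service and deliveries are
$$\Xi=(Z,S),\qquad Z=D-B,\quad S=I+AZ,$$
and these need not be monotone. Their mean rate is $\nu=(\mu,A\mu)>0$. For a process $f$, let $d[f](t)=\sup_{s\ge0}(f(t-s)-f(t))$ be its coordinatewise drawdown, with $s$ rational.

**Lemma 7** (Repair Lemma). *There is a constant $M$, depending only on $A,b,h$, such that every plan satisfies*
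$$C^*\le\mathbf E\big[p\cdot X(0)+M|X(0)^-|+M|d[\Xi](0)|\big].$$

**Proof.** Take a rational $\sigma>0$ and act at the times $t_0,t_0+\sigma,\dots$. Let $\bar\Xi=(\bar Z,\bar S)$ be the running maximum of $\Xi^+$ over these times. Order so that cumulative deliveries equal $\bar S$, which (W1) permits. At each such time, go through the products in turn and raise actual service $Z^\pi$ as far as possible subject to $Z^\pi\le\bar Z\wedge D$ and $AZ^\pi\le\bar S$.

Afterwards each product $i$ is in one of two cases. If $Z_i^\pi=\bar Z_i\wedge D_i$, then $\bar Z_i-Z_i^\pi\le\bar Z_i-Z_i+B_i^-$. Otherwise some $j$ with $a_{ji}>0$ has $A_jZ^\pi=\bar S_j\ge A_jZ+I_j$, and then
$$a_{ji}(\bar Z_i-Z^\pi_i)\le A_j(\bar Z-Z^\pi)\le A_j(\bar Z-Z)+I_j^- .$$
So the actual state differs from $X$ by at most a constant times $|\bar\Xi-\Xi|+|X^-|$.

We have $0\le\bar\Xi-\Xi\le d[\Xi]+\Xi^-$. Also $\mathbf E|\Xi(t)^-|\to0$, because $D(t)\to\infty$ and $X$ is stationary and integrable. Between action times the expected cost rate rises by at most $\sigma\,b\cdot\mu$. Let $\sigma\to0$. □

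We enlarge $M$ so that $M\ge\max_{v\in V}|r(v)|$.

Kingman's inequality [5] states that a random walk with step mean $-a<0$ and step variance $s^2$ has expected supremum at most $s^2/(2a)$. Applied on finer and finer time grids, it gives $\mathbf E\sup_{t\ge0}(\pm W_i(t)-at)\le\Sigma_{ii}/(2a)$.

Consider the plan $X^*(t)=X^*(\mathbf W(t))$ from Lemma 4(a). It satisfies
$$|\Xi^*(s,t]-\nu(t-s)|\le\Lambda\sum_{k=0}^K|W(s-L_k,t-L_k]|,$$
and consequently
$$\mathbf E|d[\Xi^*-\nu t/2]|\le\Lambda. \tag{12}$$
Lemma 7, Theorem 1 and Proposition 6 now show that $\kappa^*\le\Lambda$.

**Lemma 8.** *Let $a,T>0$, and let $\zeta_0,\zeta_1,\ldots\ge0$ be i.i.d. with $\mathbf E\zeta_0\le aT/2$. Then*
$$\frac1T\int_0^T\mathbf E\sup_{i\ge0}\Big[\sum_{l=0}^i\zeta_l-a(u+iT)\Big]^+du\le\frac{2\mathbf E\zeta_0^2}{aT}.$$
*The same bound holds for $\mathbf E\sup_{t\ge0}\int_{-t}^0(\zeta(s)/T-a)\,ds$ if, for each $u$, the variables $\zeta(-u-lT)$, $l\ge0$, are independent copies of $\zeta_0$.*

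**Proof.** The supremum is at most $(\zeta_0-au)^++\sup_{i\ge0}\sum_{l=1}^i(\zeta_l-aT)$. Integrate the first term, and apply Kingman's inequality to the second. For the last claim, write $s=-u-lT$ and move the supremum inside the integral over $u$. □

The rules in (5) have finite horizons, and restarting them might be expensive. The next lemma replaces them by rules that can be restarted cheaply. Put $\Gamma_z(T)=\sup_{t\le T}|\Delta_z(t)|$, and call $z$ *$\delta$-steady* if
$$\mathbf E[\Gamma_z(T)^2;\ \Gamma_z(T)>\delta T]=o(T).$$
This holds whenever $\Gamma_z(T)\le\delta T/2+\omega_T$ with $\{\omega_T^2/T\}_{T\ge1}$ uniformly integrable. We use the standard fact that $\sup_{t\le T}|W(t)|^2/T$ is uniformly integrable, as is its analogue for a centered random walk of finite variance.

**Lemma 9.** *Suppose $\Sigma$ is finite, and let $\varepsilon,\delta\in(0,1)$.*

*(a) For each regular $N$ there is a $\delta$-steady rule with $(\Delta_z)_N\le0$ and $\sup_t\mathbf E|\Delta_z(t)_N|\le\Lambda$.*

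*(b) Let $v\in V$, $r=r(v)$ and $N=N(v)$. If $N$ is regular and $\kappa(r)<\infty$, there are a $\delta$-steady rule $z$ and a vector $x\ge0$ such that*
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbf E\big[r\cdot(x+\Delta_z)^++M|(x+\Delta_z)_N^-|\big]dt\le\kappa(r)+\varepsilon .$$

**Proof.** Take $H$ from (8) and put $Y(t)=\mu t+HW(t)$. We use the notation $\hat z,\Delta_z$ also for processes that are not monotone. Then
$$(\Delta_z)_N=(G(Y-z))_N. \tag{13}$$
Replacing a process $z$ by its running maximum does not increase $\sup_{t\le T}|\hat z_i(t)|$. For (a), let $z$ be the running maximum of $Y$, and use (13) and Kingman's inequality.

For (b), we first extract a block with small terminal error. Let $\gamma=\kappa(r)+\varepsilon$ and $\tau=2^{2J+1}$, for a large integer $J$. Until $J$ is fixed below, $O(\cdot)$ and $o(\cdot)$ refer to $J\to\infty$ and may depend on $r$ and $\gamma$.

Choose $x^0\in\mathcal M_\tau$ with $r\cdot x^0\le\gamma$, and let $z^0$ be an associated rule. Put $X^0=x^0+\Delta_{z^0}$ and $u=r\cdot X^0$. Then $u\ge0$ and $\mathbf Eu(t)\le\gamma$. The sum of $(u\wedge\sigma)^2/\sigma$ over all powers of two $\sigma$ is at most $4u$. Hence some $\sigma\in\{2^{J+1},\dots,2^{2J}\}$ satisfies
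$$\frac1\tau\int_0^\tau\mathbf E(u(t)\wedge\sigma)^2dt\le\frac{4\gamma\sigma}J. \tag{14}$$

Let $a$ be uniform on $[0,\tau/2]$ and put $\mathcal E=\{u(a)\le\sigma\}$, so that $\mathbf P(\mathcal E)\ge1-\gamma/\sigma$. Conditionally on $\mathcal E$, project $z^0(a,a+t]$ to obtain a rule $z^1$ on $[0,\sigma]$. With $x^1=\mathbf E[X^0(a)|\mathcal E]$, the process $X^1=x^1+\Delta_{z^1}$ is the projection of $X^0(a+\cdot)$. Thus
$$X^1\ge0,\qquad \mathbf E[r\cdot X^1(t)]\le\gamma/\mathbf P(\mathcal E)\quad(0\le t\le\sigma). \tag{15}$$

Put $w=|W(a,a+\sigma]|$. On $\mathcal E$, (4) and monotonicity of $z^0$ give $u(a+\sigma)\le\Lambda(\sigma+w)$. It follows that, on $\mathcal E$,
$$u(a+\sigma)^2\le\Lambda(u(a+\sigma)\wedge\sigma)^2+\Lambda w^21\{w>\sigma\}.$$
By (14) and Jensen's inequality, $\mathbf E(r\cdot X^1(\sigma))^2=o(\sigma)$. Since $r>0$ on $N$ and $r\cdot x^1=O(1)$,
$$\mathbf E|\Delta_{z^1}(\sigma)_N|^2=o(\sigma). \tag{16}$$
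Also $\mathbf Ez^1(\sigma)\le\mu\sigma/\mathbf P(\mathcal E)=\mu\sigma+O(1)$, while (4) and (15) give $c\cdot\mathbf E\hat z^1(\sigma)=O(1)$. As $c>0$, we obtain $|\mathbf E\hat z^1(\sigma)|=O(1)$. Finally, (4) and $r\cdot X^1\ge0$ show that $z^1(\sigma)$ is square integrable.

We now join the blocks. By (13), there is a linear function $\zeta$ of $\Delta_{z^1}(\sigma)_N$ with $(G\zeta)_N=\Delta_{z^1}(\sigma)_N$. By (16), $\mathbf E|\zeta|^2=o(\sigma)$. Define $z^2$ by running $z^1$ afresh in successive blocks of length $\sigma$ and adding the corresponding $\zeta$ at the end of each block. On $N$, the process $x^1+\Delta_{z^2}$ then consists of independent copies of $X^1$.

The corrections may be negative, so let $z$ be the running maximum of
$$z^3=(1-\varepsilon)z^2+\varepsilon Y=\big[(1-\varepsilon)z^2+\varepsilon\mu t/2\big]+\varepsilon\big[Y-\mu t/2\big].$$
Drawdown is subadditive. Apply Lemma 8 to the first bracket and Kingman's inequality to the second. For large $J$, the long-run average of $\mathbf E|z-z^3|$ is at most
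$$\Lambda\mathbf E|\zeta|^2/(\varepsilon\sigma)+\Lambda\varepsilon\le\Lambda\varepsilon .$$
With $x=(1-\varepsilon)x^1$, (13) gives
$$(x+\Delta_z)_N=(1-\varepsilon)(x^1+\Delta_{z^2})_N-(G(z-z^3))_N.$$
By (15), the average in (b) is therefore at most $\kappa(r)+\Lambda\varepsilon$ for large $J$.

The sequence $\hat z^2(i\sigma)$ is a random walk of finite variance with mean step $o(\sigma)$. The fluctuations within blocks are i.i.d. and square integrable. Thus $z$ is $\delta$-steady once $J$ is fixed large enough. Rescaling $\varepsilon$ completes the proof. □

The policy solves an SP whose last stage selects among finitely many such rules. It continues each solution for a time $T$ with constant-rate deliveries, and averages over the starting times.

**Proposition 10.** *In the divisible model, under Assumption A, $\limsup_{L\to\infty}(C^*-\underline C)\le\kappa^*$.*

**Proof.** Fix $\varepsilon\in(0,1/2)$. We take $\delta$ to be a small constant multiple of $\varepsilon$, specified below. We then choose the rules, then $T$, and finally let $L\to\infty$.

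*Choosing finitely many rules.* There is $v^\circ\in\mathcal V^*$ such that $N(v)\subseteq N(v^\circ)$ almost surely for every $v\in\mathcal V^*$. To obtain it, take a sequence maximizing the expected size of $N(v)$ and form a convex combination with all weights positive. Choose $\eta>0$ so that, with probability at least $1-\varepsilon$, every positive coordinate of $\varepsilon r(v^\circ)$ is at least $\eta$.

Let $V_\eta$ consist of the $v\in V$ for which $N(v)$ is regular, $\kappa(r(v))<\infty$, and all positive coordinates of $r(v)$ are at least $\eta$. By total boundedness, there are finitely many $v^\alpha\in V_\eta$ such that each $v\in V_\eta$ satisfies
$$r(v)\le(1+\varepsilon)r(v^\alpha)\le(1+\varepsilon)^2r(v)\quad\text{for some }\alpha.$$
Apply Lemma 9(b) to each $v^\alpha$. Apply Lemma 9(a), with $x=0$, to each regular set. This gives a finite list $(N^\alpha,z^\alpha,x^\alpha)$.

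For a horizon $T$, reset the coordinates of $x^\alpha$ outside $N^\alpha$ to $\delta T$. For large $T$, all coordinates of $x^\alpha$ are at most $\delta T$. Put $X^\alpha=x^\alpha+\Delta_{z^\alpha}$ and
$$e^\alpha=\frac1T\int_0^T\mathbf E\big[-c\cdot\hat z^\alpha+M|(X^\alpha)^-|\big]dt,\qquad \psi(v)=\min_\alpha\{r(v)\cdot x^\alpha+e^\alpha\}.$$
By (4), the $\alpha$th term in the minimum is the time average of $\mathbf E[r(v)\cdot X^\alpha+M|(X^\alpha)^-|]$. Hence $\psi$ is nonnegative, as well as concave and continuous.

By steadiness, the negative parts outside $N^\alpha$ contribute $o(1)$ as $T\to\infty$. For large $T$ we therefore have $\psi(v)\le\Lambda$ whenever $N(v)$ is regular, and
$$\psi(v)\le(1+\varepsilon)^2\kappa(r(v))+3\varepsilon\qquad(v\in V_\eta).$$
For $v\in\mathcal V^*$, the price system $v_\varepsilon=(1-\varepsilon)v+\varepsilon v^\circ$ is in $\mathcal V^*$. By Lemma 4(b) and $\kappa^*\le\Lambda$, its support $N(v_\varepsilon)$ is almost surely regular, and $v_\varepsilon\in V_\eta$ with probability at least $1-\varepsilon$. Since $(1-\varepsilon)\psi(v)\le\psi(v_\varepsilon)$,
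$$\sup_{v\in\mathcal V^*}\mathbf E\psi(v)\le\kappa^*+\Lambda\varepsilon. \tag{17}$$

*The modified SP.* Add to (1) last-stage weights $\theta_\alpha\ge0$ that sum to one. Replace $X\ge0$ by $X\ge\sum_\alpha\theta_\alpha x^\alpha$, and add $\sum_\alpha\theta_\alpha e^\alpha$ to the cost. By linear programming duality in the last stage, the value of this program is $\underline C[\psi]$. By Lemma 4(c) and (17), for large $L$ it has a feasible solution $(\tilde X,\theta)$ with
$$\mathbf E\Big[p\cdot\tilde X+\sum_\alpha\theta_\alpha e^\alpha\Big]\le\underline C+\kappa^*+\Lambda\varepsilon. \tag{18}$$
Keep $\theta$ fixed and apply Lemma 3 to this solution and the optimal solution of (1). The exchanged solution of (1) costs at least $\underline C$, so the exchanged solution of the modified program still satisfies (18). We may thus assume
$$|\tilde X-X^*|\le\Lambda\delta T. \tag{19}$$

*The plan.* Let $\tilde X(s),\theta(s)$ be this solution evaluated at $\mathbf W(s)$. A superscript $s$ on $\Delta$ or $\Gamma$ means that the rule is driven by the demand after $s$. Define
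$$X^s(t)=\tilde X(s)+\sum_\alpha\theta_\alpha(s)\Delta^s_{z^\alpha}(t-s)\quad(s\le t\le s+T),\qquad X^\circ(t)=\frac1T\int_{t-T}^tX^s(t)\,ds .$$
The cumulative process $\Xi^s$ associated with $X^s$ is nondecreasing. Its deliveries are $S^s(t)=S^s(s)+A\mu(t-s)$, whose $j$th coordinate is determined by time $s-L_{k_j}$. Hence $X^\circ$ is a plan. The weights $\theta(s)$ are independent of later demand, so convexity and (18) give
$$\mathbf E\big[p\cdot X^\circ+M|(X^\circ)^-|\big]\le\underline C+\kappa^*+\Lambda\varepsilon. \tag{20}$$

*The drawdown.* Because each $\Xi^s$ is nondecreasing, the average can decrease only through the entry and exit of starting times. Precisely, Fubini's theorem gives
$$\Xi^\circ(t_1,t_2]\ge\frac1T\int_{t_1}^{t_2}\big(\Xi^s(s)-\Xi^{s-T}(s)\big)ds .$$
The integrand is a linear function of $X^s(s)-X^{s-T}(s)$. By (19) and Lemma 4(a), its norm is at most
$$\Lambda\Big(\delta T+\sum_{k=0}^K|W(s-T-L_k,s-L_k]|+\max_\alpha\Gamma^{s-T}_{z^\alpha}(T)\Big)\le\Lambda_0\delta T+\sum_l\zeta_l(s).$$
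Here each of the finitely many $\zeta_l(s)$ is a constant times one of the displayed demand increments or suprema, restricted to the event that it exceeds $\delta T$. The constant $\Lambda_0$ does not depend on $\varepsilon$, $\delta$ or the list of rules. We choose $\delta$ so that $\Lambda_0\delta\le\varepsilon\min_i\nu_i/4$.

Each $\zeta_l(s)$ depends on the demand in a single interval of length $T$ that moves with $s$. By steadiness and uniform integrability, $\mathbf E\zeta_l^2=o(T)$, uniformly in $L$. A drift of $\varepsilon\nu/4$ absorbs the term $\Lambda_0\delta T$. Divide a further $\varepsilon\nu/4$ among the $\zeta_l$ and apply Lemma 8. For large $T$ and every $L$, this yields
$$\mathbf E\big|d[(1-\varepsilon)\Xi^\circ+\varepsilon\nu t/2]\big|\le\varepsilon. \tag{21}$$

Finally, apply Lemma 7 to the plan $(1-\varepsilon)X^\circ+\varepsilon X^*$. Its expected drawdown is at most $\Lambda\varepsilon$ by (12) and (21). Since $X^*\ge0$ and $\mathbf E[p\cdot X^*]=\underline C$, (20) gives $C^*\le\underline C+\kappa^*+\Lambda\varepsilon$ for large $L$. □

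This completes the proof of Theorem 2. We can now decide when the original bound has a vanishing gap.

**Proposition 11.** *Under the assumptions of Theorem 2, $C^*-\underline C\to0$ if and only if every $v\in\mathcal V^*$ almost surely satisfies*
$$(A'v)_i\in\{0,c_i\}\qquad\text{for every product }i. \tag{22}$$

**Proof.** It suffices to show, for $v\in V$, that $\kappa(r(v))=0$ exactly when (22) holds.

Suppose (22) holds. If $(A'v)_i=c_i$, set $z_i(t)=\mu_it$. Otherwise set $z_i(t)=D_i(t)\wedge R+\mathbf E(D_i(t)-R)^+$. Then $\mathbf E\hat z=0$ and $\Delta_z$ is bounded below on $[0,T]$. Its coordinates for components with $v_j>0$ vanish. Its coordinates for products with positive reduced cost are at least $-\mathbf E(D_i(T)-R)^+$. Letting $R\to\infty$ gives $\kappa_T(r(v))=0$.

If (22) fails, some product $i$ with positive reduced cost uses a component $j$ with $v_j>0$. For $(\beta,\iota)\in\mathcal M_1$ we have $z_i(1)\le(\iota_j+A_j\mu)/a_{ji}$, and hence
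$$\beta_i=\mathbf EB_i(1)\ge\mathbf E\big(D_i(1)-(\iota_j+A_j\mu)/a_{ji}\big)^+ .$$
Since $D_i(1)$ is unbounded, $\beta_i$ and $\iota_j$ cannot both approach zero. Thus $\kappa_1(r(v))>0$. □

Both examples below are under the assumptions of Theorem 2.

**Example 1** (Symmetric Costs). Suppose $A$ is totally unimodular, $\Sigma$ is nonsingular, and all $c_i$ equal $\bar c$. Every vertex of $V$ lies in $\bar c\,\mathbb Z^n$ and so satisfies (22). By Lemma 4(b), any $v\in\mathcal V^*$ almost surely has the same $A'v$ as some vertex. Hence $C^*-\underline C\to0$.

This covers the generalized $W$ model with symmetric costs and nonsingular $\Sigma$, under any assignment of lead times. It includes the case of a longer lead time for the common part, where the sufficient conditions of [7] fail.

**Example 2** (One Component and Two Products). Let $A=(1,1)$ and $b_1>b_2$. Put
$$\bar\mu=\mu_1+\mu_2,\qquad U=\sup_{t\ge0}(D_1(t)-\bar\mu t),\qquad g(s)=c_2s^++(b_1-b_2)s^-.$$
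The variable $U$ is a stationary $M/G/1$ workload, with $\mathbf P(U=0)=\mu_2/\bar\mu$ and $\mathbf EU=\Sigma_{11}/(2\mu_2)$.

**Proposition 12.** *In this system,*
$$\kappa^*=\frac h{h+b_2}\min_s\mathbf E\,g(s-U)>0 .$$
*If $\mu_1(b_1-b_2)\le\mu_2(h+b_2)$, then*
$$C^*=\underline C+\frac{h(b_1-b_2)\Sigma_{11}}{2(h+b_2)\mu_2}+o(1).$$

**Proof.** Here $V=[0,c_2]$. The optimal Gaussian price equals $c_2$ on the upper tail of total demand that has probability $h/c_2$, and is zero elsewhere. Since $\kappa(r(0))=0$, we must show that $\kappa(r)=\min_s\mathbf Eg(s-U)$ for $r=(b_1-b_2,0,c_2)$.

For the upper bound, let $U(t)$ be the stationary workload process and $s\ge0$ a minimizer. Set $I=(s-U(t))^+$ and $B_1=(s-U(t))^-$. Serve product 2 at rate $\bar\mu$ when $U(t)=0$, starting from $B_2(0)=\bar\mu\tau$. Deliveries are then constant at rate $\bar\mu$, and $\mathbf EZ(\tau)=\mu\tau$. Apply Lemma 5 with $\lambda=1-T/\tau$ and let $\tau\to\infty$.

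For the lower bound, put $g_R=g\wedge R$, $\bar g_R(s)=\mathbf Eg_R(s-U)$ and $\gamma_R=\inf\bar g_R$. Let $f$ have derivative $\dot f=(\bar g_R-\gamma_R)/\mu_2$, so that $f$ is nondecreasing and Lipschitz. Let $\omega$ have the equilibrium distribution of the order size of product 1. The Pollaczek–Khinchine formula gives
$$\bar\mu\,\bar g_R(s)=\mu_2g_R(s)+\mu_1\mathbf E\bar g_R(s-\omega).$$
The generator of $\bar\mu t-D_1(t)$ therefore maps $f$ to $\bar\mu\dot f(s)-\mu_1\mathbf E\dot f(s-\omega)=g_R(s)-\gamma_R$.

For $x\in\mathcal M_T$, the net stock $\iota=I-B_1$ equals $\iota(0)+\bar\mu t-D_1(t)-z_2(t)$. Since $f$ and $z_2$ are nondecreasing and $g(\iota)\le r\cdot X$,
$$\mathbf Ef(\iota(T))-f(\iota(0))\le\int_0^T\big(\mathbf Eg_R(\iota(t))-\gamma_R\big)dt\le T(r\cdot x-\gamma_R).$$
The left side is at least $-\Lambda R\,r\cdot x$. Letting $T\to\infty$ gives $\kappa(r)\ge\gamma_R$, and $\gamma_R\to\min_s\mathbf Eg(s-U)$ as $R\to\infty$ because $g$ is coercive. The stated inequality on the costs is the condition for $s=0$ to be a minimizer. □

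We close by comparing with base-stock control in Example 2, for independent unit Poisson demands. Use the base-stock level given by (1), and any allocation that never holds stock while demand waits. The expected cost rate is then $\underline C+(b_1-b_2)\mathbf EB_1(t)$. If no stock is on hand during $[t-T,t]$, then
$$B_1(t)\ge\sup_{s\le T}\big(D_1(t-s,t]-S(t-s,t]\big),$$
where the deliveries form an independent Poisson process of rate $\bar\mu$. As $L\to\infty$, this event has probability tending to $h/c_2$. Up to probability $o(1)$, it is determined by the demand in $(t-L_1,t-T]$, which is independent of the supremum. As $T\to\infty$, the mean of the supremum tends to $\mu_1/\mu_2=2\mathbf EU$. The cost of such a policy is therefore at least $\underline C+2\kappa^*-o(1)$. It stays at least $\kappa^*-o(1)$ above the optimum of the divisible model, which the policies of Proposition 10 approach.
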